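# Bundle Selling by Exploring with Fair Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the problem of choosing profitable bundles when item costs change arbitrarily and the valuation must be learned from noisy sales. For supermodular valuations of $n$ items with pairwise interactions, Vainsencher, Dekel and Mannor (2011) proved that a polynomial time player can achieve expected regret $\tilde O(n^2T^{2/3})$ in $T$ rounds. We give a short proof of their theorem. Our player explores by tossing a fair coin for each item, so that a single sale estimates every Fourier coefficient of the valuation with bounded variance. The only probabilistic tool needed is the variance of an average. The argument also improves the regret to $5n^{4/3}T^{2/3}+2$, for all $n$ and $T$.

## 1. Introduction

A trader returns to the same market round after round. She reads the posted prices of $n$ items, buys some of them, and resells her purchase as one bundle. The resale price is a noisy observation of an unknown valuation, and it is the only information she gets about that valuation. She would like to earn nearly as much as a competitor who knows the valuation and buys the best bundle at each round's prices.

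Vainsencher et al. (2011), henceforth VDM, introduced this game. Their main theorem gives a polynomial time strategy with regret $\tilde O(n^2T^{2/3})$ when the valuation is supermodular and items interact only in pairs. We know of no later proof of it. Their strategy explores the bundles that omit at most two items, estimates the values of these bundles by importance weighting, and recovers the interactions recursively. The analysis bounds the ranges, variances and covariances of the estimates, applies Bernstein's inequality and a union bound, converts the tail bound back to an expectation, and inverts a sum of epoch lengths.

We keep their algorithmic scheme and make three changes.

1. We explore uniformly random bundles. In the Fourier basis, each unknown parameter is then the expectation of the sale price times a known sign. This removes the importance weights, the recursion and the covariances, and it reduces the factor $n^2$ to $n^{4/3}$.
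2. We bound the loss of a round by a sum of coefficient errors and take expectations term by term. No tail bound or union bound is needed.
3. We prescribe the number of explorations as a function of time. No sum of epoch lengths has to be inverted.

The ingredients are classical, and our contribution is to combine them in this game. The estimator is that of the low-degree algorithm of Linial et al. (1993). Stobbe & Krause (2012) learn set-functions from uniformly random sets and exploit the constraints that submodularity places on Fourier coefficients. Restoring supermodularity by zeroing pair coefficients of the wrong sign is taken from VDM. The reduction of bundle selection to minimum cut goes back to Hammer (1965) and Picard & Ratliff (1975).

Alternating scheduled exploration with greedy play is also standard (Langford & Zhang, 2008), as is its analysis through the mean squared error of a linear estimate (Rusmevichientong & Tsitsiklis, 2010). Zhu et al. (2022) obtain regret of order $T^{2/3}$, and even $T^{1/2}$, for large linearly structured action sets. They assume an oracle that maximizes any linear function of the features. Here such an oracle would solve maximum cut, so their results do not directly give the theorem.

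Section 2 sets out the game and the Fourier representation. Section 3 gives the algorithm and its regret bound, and Section 4 concludes. The two short appendices contain all the proofs. The only outside result they use is that minimum cuts can be computed in polynomial time.

## 2. Setup

Let $E$ be the set of $n\ge1$ items. On round $t$ the player is shown non-negative costs $c_t(i)$ whose sum is at most $1$. They may depend on the history of play, and we write $c_t(S)=\sum_{i\in S}c_t(i)$. The player picks $S_t\subseteq E$ and earns $f_t(S_t)-c_t(S_t)$, from which she can read off $f_t(S_t)$. The valuation $f_t$ is drawn from a fixed unknown distribution, independently of the past, of $c_t$ and of $S_t$.

The expected valuation $f=\mathbb Ef_t$ takes values in $[0,1]$ and is *supermodular*:
$$f(X\cup Y)+f(X\cap Y)\ge f(X)+f(Y)\qquad\text{for all }X,Y\subseteq E .$$
With $S_t^*$ a maximizer of $f-c_t$, the expected regret is
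$$R_T=\sum_{t=1}^T\mathbb E\Delta_t,\qquad \Delta_t=(f-c_t)(S_t^*)-(f-c_t)(S_t).$$
Since $f-c_t$ takes values in $[-1,1]$, we always have $\Delta_t\le2$.

VDM control the noise by assuming $f_t(S)\in[0,1]$ (see the proof of their Lemma 6). We need only
$$\mathbb E\big[f_t(S)^2\big]\le\sigma^2\qquad\text{for all }S\subseteq E, \tag{1}$$
for a constant $\sigma$. Their assumption gives (1) with $\sigma=1$. Unbounded noise of variance at most $v$ gives it with $\sigma^2=1+v$.

### 2.1. Modeling pairwise interaction with signs

Let $\mathcal A$ be the family of subsets of $E$ of size one or two, and let $d=|\mathcal A|=n(n+1)/2$. In subscripts we abbreviate $\{i\}$ to $i$ and $\{i,j\}$ to $ij$. Let $u_A(S)$ be $1$ if $S$ meets $A$, and $0$ otherwise. The class $F_2$ of valuations of *degree two* consists of the functions $\sum_{A\in\mathcal A}g(A)u_A$, and $g$ is called the *interaction function*.

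We use different coordinates on $F_2$. Let $\chi_i(S)$ be $+1$ if $i\in S$ and $-1$ otherwise, and let $\chi_{ij}=\chi_i\chi_j$. Collect these signs in a vector $\chi(S)\in\{-1,1\}^{\mathcal A}$, and for $w\in\mathbb R^{\mathcal A}$ define
$$p_w(S)=\langle w,\chi(S)-\chi(\emptyset)\rangle .$$

**Proposition 1.** *The functions $p_w$ have the following properties.*

*(i) $F_2=\{p_w:w\in\mathbb R^{\mathcal A}\}$.*

*(ii) If $b$ is a uniformly random subset of $E$, then $\mathbb E[p_w(b)\chi(b)]=w$.*

*(iii) $p_w$ is supermodular if and only if $w_{ij}\ge0$ for every pair.*

The proof is in Appendix A.

### 2.2. Efficient selection via minimum cut

A minimum cut between two given vertices of a graph with non-negative weights can be found with a number of arithmetic operations polynomial in the number of vertices (Edmonds & Karp, 1972). This is all the optimization the player needs. We include the well known reduction in Appendix A.

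**Proposition 2.** *If $w_{ij}\ge0$ for every pair, then for any item costs $c$, a maximizer of $p_w-c$ can be found by one minimum cut computation on $n+2$ vertices.*

## 3. The algorithm and its efficiency

The scheme of VDM (their Algorithm 1) leaves three steps open. Step $A.1$ fixes an exploration set $B$, and time is then divided into epochs. Each epoch opens with an exploration round, in which a random member of $B$ is played. Step $A.2$ turns the outcome into an estimate of the valuations of $B$. Step $A.3$ fits a supermodular function to the average of the estimates so far. The other rounds of the epoch, if any, are exploitation rounds, in which the best bundle under the fitted function is played.

**Theorem 3** (VDM, Theorem 2). *Suppose that $f$ is supermodular and that every $f_t$ lies in $F_2$. Then $A.1$, $A.2$ and $A.3$ can be chosen so that every step takes polynomial time and $R_T=\tilde O(n^2T^{2/3})$.*

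Our choices are as follows.

---

**Algorithm 1** Bundle selection with fair coins

$A.1$: Let $B=2^E$. Set $\tau=0$.

For $t=1,2,\dots,T$, observe $c_t$ and do one of the following.

- If $\tau<(dt)^{2/3}$, *explore*:
  - Increase $\tau$ by one and play a uniformly random $b_\tau\in B$.
  - $A.2$: Set $z_\tau=f_t(b_\tau)\,\chi(b_\tau)$.
  - $A.3$: Set $\bar\theta_\tau=(z_1+\dots+z_\tau)/\tau$. Obtain $\tilde\theta_\tau$ from $\bar\theta_\tau$ by replacing each negative pair coordinate with $0$.
- Otherwise, *exploit*: play a maximizer of $p_{\tilde\theta_\tau}-c_t$.

---

The algorithm stores functions by their $d$ coefficients. The estimate of the valuations of $B$ in $A.2$ is the function $p_{z_\tau}$, and the average of these estimates is $p_{\bar\theta_\tau}$. By Proposition 1, the fit $p_{\tilde\theta_\tau}$ is the supermodular member of $F_2$ whose coefficients are nearest to those of this average. Its interaction function can be read off from (2) in Appendix A.

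The set $B$ is never listed, since sampling from it takes $n$ coin tosses. With a running sum of the $z_\tau$, an exploration round takes $O(n^2)$ operations. An exploitation round takes one minimum cut, by Proposition 2. Thus every step runs in polynomial time.

### 3.1. Expected regret bound

Throughout this section we assume the hypotheses of Theorem 3. One estimate controls all exploitation rounds, whatever the costs.

**Lemma 4.** *If round $t$ is an exploitation round preceded by $\tau$ explorations, then $\mathbb E\Delta_t\le 2\sigma d/\sqrt\tau$.*

Summing over rounds gives the regret. Both proofs are in Appendix B.

**Proposition 5.** *For all $n\ge1$ and $T\ge1$, Algorithm 1 satisfies*
$$R_T\le(2+3\sigma)(dT)^{2/3}+2 .$$

As $d\le n^2$, this proves Theorem 3. For valuations in $[0,1]$ it gives $R_T\le5n^{4/3}T^{2/3}+2$.

## 4. Conclusions and future work

When the player explores with fair coins, learning a pairwise valuation amounts to estimating $d$ means from a common sample. This yields the theorem of VDM with a smaller power of $n$, no logarithms, and only a second moment condition on the noise. The schedule does not use the horizon $T$.

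We do not claim that the rate is optimal. Our coordinatewise argument spends on the order of $n^4/\epsilon^2$ samples to reach uniform accuracy $\epsilon$. For bounded quadratics under subgaussian noise, van Doornmalen et al. (2026) show by finer methods that the right order is $n^3/\epsilon^2$.

The estimator extends to higher degrees, but the zeroing step is particular to pairs. Supermodularity of a polynomial can be recognized efficiently in degree three (Billionnet & Minoux, 1985), while from degree four on the problem is co-NP-complete (Gallo & Simeone, 1989; Crama, 1989). This suggests that a treatment of general degree should avoid exact projection.

## A. Proofs of representation properties

*Proof.* (Of Proposition 1) (i) Checking the cases for membership of $i$ and $j$ gives
$$\chi_i-\chi_i(\emptyset)=2u_i,\qquad \chi_{ij}-\chi_{ij}(\emptyset)=2u_i+2u_j-4u_{ij}. \tag{2}$$
Hence the functions $\chi_A-\chi_A(\emptyset)$ and the functions $u_A$ have the same span.

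(ii) The signs $\chi_i(b)$ are independent and fair. So for $A,A'\in\mathcal A$ we have $\mathbb E\chi_A(b)=0$, while $\mathbb E[\chi_A(b)\chi_{A'}(b)]$ is $1$ if $A=A'$ and $0$ otherwise. Expanding $p_w$ gives the claim.

(iii) We have
$$p_w(\{i,j\})+p_w(\emptyset)-p_w(\{i\})-p_w(\{j\})=4w_{ij},$$
because every term that does not involve both $i$ and $j$ cancels. So supermodularity forces $w_{ij}\ge0$. Conversely, $\chi_i=2u_i-1$ shows that $p_w$ is a modular function plus $4\sum_{\{i,j\}}w_{ij}u_iu_j$. Each $u_iu_j$ is supermodular: a pair contained in $X$ or $Y$ is contained in $X\cup Y$, and a pair contained in both is also contained in $X\cap Y$. □

*Proof.* (Of Proposition 2) Put $h_i=w_i-c(i)/2$. Up to an additive constant, $p_w(S)-c(S)$ equals
$$\sum_ih_i\chi_i(S)+\sum_{\{i,j\}}w_{ij}\chi_i(S)\chi_j(S). \tag{3}$$
Form a graph on $E\cup\{\oplus,\ominus\}$. Join each pair $i,j$ by an edge of weight $w_{ij}$. Join $i$ by an edge of weight $|h_i|$ to $\oplus$ if $h_i\ge0$, and to $\ominus$ otherwise. An edge contributes minus its weight to (3) if it has exactly one end in $S\cup\{\oplus\}$, and plus its weight otherwise. So (3) is the total weight minus twice the weight of this cut, and a minimum cut between $\oplus$ and $\ominus$ maximizes it. □

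## B. Proofs of regret results

*Proof.* (Of Lemma 4) Since $F_2$ is a linear space, it contains $f$. By Proposition 1(i) and (iii), $f=p_\theta$ for some $\theta$ with every $\theta_{ij}\ge0$.

The exploration times are deterministic, so $z_1,\dots,z_\tau$ are independent and identically distributed. Their mean is $\mathbb E[f(b_1)\chi(b_1)]=\theta$ by Proposition 1(ii), and each of their coordinates has second moment at most $\sigma^2$ by (1). Replacing a negative estimate of a non-negative number with $0$ can only reduce its error. Hence for every $A\in\mathcal A$,
$$\mathbb E|\tilde\theta_{\tau,A}-\theta_A|\le\mathbb E|\bar\theta_{\tau,A}-\theta_A|\le\sqrt{\operatorname{Var}\bar\theta_{\tau,A}}\le\frac{\sigma}{\sqrt\tau}. \tag{4}$$
Since $S_t$ maximizes $p_{\tilde\theta_\tau}-c_t$,
$$\Delta_t\le(f-p_{\tilde\theta_\tau})(S_t^*)-(f-p_{\tilde\theta_\tau})(S_t)
=\langle\theta-\tilde\theta_\tau,\chi(S_t^*)-\chi(S_t)\rangle
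\le2\sum_{A\in\mathcal A}|\tilde\theta_{\tau,A}-\theta_A| .$$
This holds however $c_t$ was chosen. Take expectations and apply (4) to each of the $d$ terms. □

*Proof.* (Of Proposition 5) The counter $\tau$ increases only while it is below $(dT)^{2/3}$. So there are at most $(dT)^{2/3}+1$ exploration rounds, each with $\Delta_t\le2$. On an exploitation round $\tau\ge(dt)^{2/3}$, and Lemma 4 gives $\mathbb E\Delta_t\le2\sigma d^{2/3}t^{-1/3}$. Using $\sum_{t=1}^Tt^{-1/3}\le\int_0^Tx^{-1/3}\,\mathrm dx=\tfrac32T^{2/3}$, we obtain
$$R_T\le2\big((dT)^{2/3}+1\big)+3\sigma(dT)^{2/3}. \qquad\square$$
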